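# Exactly Truthful and Private Securities Lending with Logarithmic Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the securities lending model of Diana, Kearns, Neel and Roth. In each of $T$ rounds, a lender who cannot use payments divides $V$ shares among $n$ clients, each with a random private demand of at most $U$ shares. Their jointly differentially private mechanism is approximately truthful for most clients, and needs a supply polynomial in $T$. We first give a private one-round rule that is exactly truthful and has optimal loss. We then give a multi-round mechanism that is exactly dominant-strategy truthful for every client against adaptive opponents, never overallocates, and protects each client's entire history. It earns a $1-\rho$ fraction of the optimum with a supply of $O\big(U\log(nT/\delta)(\rho^{-2}+(\rho\epsilon)^{-1})\big)$. Finally, we prove a lower bound for all private mechanisms, truthful or not. It matches our loss up to logarithmic factors at every horizon, and up to a constant for long horizons and inverse-polynomial $\delta$.

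## 1 Introduction

We consider a broker who lends a limited stock of shares to short sellers every day. The fee per share is fixed, so the broker wants as many shares as possible to be used. The clients know their own demands, may misreport them, and do not want competitors to learn them. The broker must never lend more shares than it holds.

Diana, Kearns, Neel and Roth [DKNR19] formalized this problem and solved it approximately under joint differential privacy (JDP). Their private ascending auction is feasible and nearly optimal with high probability, and approximately truthful for most clients [DKNR19, Thms. 4 and 5]. Over many rounds, a client may profit from lying because of how the others react later. They control this effect by repeating the auction with privacy parameter $\tilde O(\epsilon/\sqrt T)$ [DKNR19, Thms. 6 and 7]. For a $1-\beta$ fraction of the clients, lying then gains at most a factor $e^{2\epsilon}$ and an additive $O(\beta UT)$. The supply needed for accuracy $\rho$ is at least of order $\sqrt T/(\rho\epsilon)$.

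In the same model, we remove the approximation from the incentives and reduce the dependence on the horizon exponentially:

- We observe that multi-round truthfulness holds exactly whenever information flows one way along a fixed ordering of the clients (Theorem 1).
- For one round and arbitrary valuations with diminishing returns, we give an $(\epsilon,\delta)$-JDP rule that is always feasible, is exactly truthful in the lending game, and loses $O(U\log(n/\delta)/\epsilon)$ (Theorems 2 and 3). Repeating it handles arbitrary demand sequences (Theorem 4).
- Our main result is a $T$-round mechanism that is always feasible, exactly truthful for all clients, and $(\epsilon,\delta)$-JDP over the whole horizon (Theorem 5). Without knowing the demand distributions, its loss per round is
$$O\left(\sqrt{UV\log(nT/\delta)}+\frac{U\log(nT/\delta)}{\epsilon}\right).$$
- We prove lower bounds showing that all three loss guarantees are optimal or nearly so (Theorem 6 and Corollary 7). In particular, a supply of order $U\log T$ is necessary.

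### 1.1 Related Work

The closest work is [DKNR19]. It builds on joint differential privacy [KPRU14] and on the billboard technique of [HHR+14], which we also use.

Later algorithms for private packing and convex programs [HHRW16, HZ18, HZ19, CC24] are more general. For $m$ resources and accuracy $\rho$, a supply of $\tilde\Theta(\sqrt m/(\rho\epsilon))$ is necessary and sufficient in the worst case [HZ18]. Treating each round as a resource therefore gives $\sqrt T$ again, even offline. We avoid this barrier by using the stochastic demands of [DKNR19] in the welfare analysis only. Huang and Zhu [HZ18] also obtain exact truthfulness by computing each agent's prices from earlier agents. That is the nearest antecedent of our one-way information flow, but it uses payments and a supply growing as $\sqrt{mn}$. In the online allocation problem of [YZMR26], each user takes part in a single round.

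For one round with unit demands, private cutoffs with logarithmic or polylogarithmic loss appear in [DEK+20, JK26]. The call auctions of [DEK+20] use lottery numbers and are approximately truthful. Both papers control overallocation with high probability. Our one-round rule adds exact truthfulness for multi-unit demands and never overallocates.

Several of our tools are borrowed. These are serial dictatorship (see [AS98]), the sparse vector technique [DNR+09, DR14], doubling samples in a random order [K05, AWY14], and union bounds over short transcripts [DFH+15]. Our lower bound uses a standard correlation inequality from the fingerprinting literature [BUV14, SU17].

## 2 Model

### 2.1 Definitions

**Basic Model.** In round $t$, client $i$ has a demand $u_{it}\in\{0,\dots,U\}$, submits a request $r_{it}\in\{0,\dots,U\}$, and receives $s_{it}$ shares. She uses $\min(s_{it},u_{it})$ of them, and this is her payoff. As in [DKNR19], a *strategy* chooses her request, possibly at random, from her current demand and her own history.

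Demands are *stationary* if they are independent and $u_{it}\sim\mathcal D_i$ for distributions $\mathcal D_1,\dots,\mathcal D_n$. This is the model of [DKNR19]. The mechanism knows $n,U,V,T$, but not the $\mathcal D_i$. We write $k=V/U$ and assume $k<n$, since otherwise every request can be filled.

A mechanism is *feasible* if $\sum_i s_{it}\le V$ for all rounds, inputs and coin tosses. Define
$$\mathrm{OPT}_t=\min\Big(V,\sum_i u_{it}\Big),\qquad \mathrm{loss}_t=\mathrm{OPT}_t-\sum_i\min(s_{it},u_{it}).$$
The *average loss* is $\frac1T\sum_t\mathbb E[\mathrm{loss}_t]$ when all clients request their demands.

**Definition 1.** A mechanism is *universally truthful* if the following holds for every client $i$, all strategies of the others, all demands, and all coin tosses. No strategy gives $i$ a larger payoff in any round than always requesting her demand.

This implies exact dominant-strategy truthfulness in the multi-round game.

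**Privacy.** Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. To protect client $i$, we let a single adversary control all the other clients. It sees all their allocations and chooses their requests adaptively.

**Definition 2.** A mechanism is $(\epsilon,\delta)$-*JDP* if, for every client $i$, every such adversary, and every event $F$ determined by the other clients' allocations in all rounds,
$$\Pr[F]\le e^\epsilon\,{\Pr}'[F]+\delta .$$
Here $\Pr$ and $\Pr'$ refer to any two choices of client $i$'s whole demand sequence and strategy.

Our algorithms use one privacy primitive. A *threshold test* with parameter $\epsilon$ and threshold $\tau$ first draws $\zeta\sim\mathrm{Lap}(2/\epsilon)$. It then receives numbers $q_1,q_2,\dots$, draws independent $\nu_s\sim\mathrm{Lap}(4/\epsilon)$, and *fires* at the first $s$ with $q_s+\nu_s\ge\tau+\zeta$. Its properties, and all proofs, are in the Appendix.

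## 3 Truthfulness from Priorities (Without Privacy)

**Definition 3.** A mechanism is a *priority mechanism* if, once its coins are fixed, there is an ordering of the clients, common to all rounds, such that
$$s_{it}=\min(r_{it},\kappa_{it}).$$
The cap $\kappa_{it}$ must be determined by the requests made in rounds $1,\dots,t$ by the clients who precede $i$.

**Theorem 1.** *Every priority mechanism is universally truthful.*

Without privacy, serving requests in a fixed order is therefore both truthful and optimal. The example in [DKNR19] of a profitable multi-round lie breaks ties afresh in each round, so that two clients can influence each other. Our task is to add privacy without creating such a cycle.

## 4 A Private Allocation Rule

### 4.1 Setting

We first consider one round. Client $i$ has a valuation $v_i(s)=m_i(1)+\dots+m_i(s)$ with
$$1\ge m_i(1)\ge\dots\ge m_i(U)\ge0 .$$
This valuation is her private data. Let $\mathrm{OPT}$ be the maximum of $\sum_i v_i(s_i)$ over feasible allocations.

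In the one-round lending game of [DKNR19], each client commits to a reporting distribution, and $m_i(s)$ is the lender's posterior probability that $u_i\ge s$. The truthful strategy gives $m_i(s)=\mathbf 1\{s\le u_i\}$.

### 4.2 A Descending Clock

We hand out shares in decreasing order of marginal value, and privatize only the moment at which we stop.

> **Algorithm 1: Clock$(\epsilon,K,\ell)$**
>
> 1. For $h=1,\dots,K$, let $d_{hi}$ be the number of $s$ with $\lfloor Km_i(s)\rfloor=h$.
> 2. Start a threshold test with parameter $\epsilon$ and threshold $k-1-18\ell/\epsilon$.
> 3. Visit the *slots* $(h,i)$ for $h=K,\dots,1$ and, within each $h$, for $i=1,\dots,n$. At each slot:
>    - Feed the test the sum of $d_{h'i'}/U$ over all earlier slots. If it fires, stop.
>    - Otherwise give client $i$ another $d_{hi}$ shares, or all remaining shares if fewer are left.

**Theorem 2.** *Let $K\ge1$ be an integer, $\ell=\ln(16nK/\delta)$, and $\Delta=U(1+36\ell/\epsilon)$. Clock is feasible and $(\epsilon,\delta)$-JDP. With probability at least $1-\delta/n$,*
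$$\sum_i v_i(s_i)\ge\Big(1-\frac\Delta V\Big)\mathrm{OPT}-\frac VK .$$
*In particular, for $K=n$ the loss is $O(U\log(n/\delta)/\epsilon)$.*

**Theorem 3.** *Fix the coins of Clock and the valuations of all clients other than $i$. Among all valuations that $i$ can induce, the truthful one maximizes $\min(s_i,u_i)$.*

The analysis of [DKNR19, Thm. 4] assumes $v_i\le1$ and gives total welfare $(1-\rho)\mathrm{OPT}-\rho n$. To recover this, truncate all valuations at $U'=\lceil2V/(\rho n)\rceil$ shares and take $K=U'$. At most $\rho n/2$ clients exceed $U'$ in an optimal allocation, and $V/K\le\rho n/2$. Theorem 2 then gives the same guarantee once $n\ge148\ell/(\epsilon\rho^2)$ and $V\ge74\ell/(\epsilon\rho)$. Up to constants, their hypotheses imply both conditions.

## 5 An Allocation Mechanism for Long Horizons

From now on, $\Gamma=16nT/\delta$ and $\ell=\ln\Gamma$.

### 5.1 Arbitrary Demands

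Let $\epsilon_0=\max\{\epsilon/T,\ \epsilon/\sqrt{8T\ln(2/\delta)}\}$. *Repeated Clock* runs Clock$(\epsilon_0,1,\ell)$ in every round, with $m_i(s)=\mathbf 1\{s\le r_{it}\}$.

**Theorem 4.** *Repeated Clock is feasible, universally truthful and $(\epsilon,\delta)$-JDP. For any fixed demands and truthful requests, with probability at least $1-\delta/n$, at least $\min(\mathrm{OPT}_t,V-\Delta)$ shares are used in every round $t$, where*
$$\Delta=U(1+36\ell/\epsilon_0)=O\big(U\ell^{3/2}\sqrt T/\epsilon\big).$$

### 5.2 Stationary Demands

With stationary demands, the lender could admit a set of clients once, and then use a single threshold test to watch their total request. This pays for privacy only once. However, an admitted client could under-request today to avoid triggering the test and losing her access tomorrow.

We therefore let each client's admission depend only on clients ahead of her. We place the clients secretly in random tiers of doubling size. Each tier is a sample that predicts the load of the next tier, and its monitor decides how much of that next tier is admitted. Each client is read by at most one monitor, and each monitor changes its output at most once.

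Set
$$M=4\sqrt{k\ell}+36\ell/\epsilon,\qquad J=\lceil\log_2\Gamma\rceil+1,\qquad a_j=2^{j-J}\quad(0\le j\le J).$$
Let $\mathcal B$ consist of $k/2$ and those numbers $k/4,\ k/4+1,\ k/4+2,\dots$ that are smaller than $k/2$.

> **Algorithm 2: Monitored Priority**
>
> *Setup.* Give each client a secret, independent, uniform position $x_i\in(0,1]$. *Tier* $j$ consists of the clients with $x_i\in(a_{j-1},a_j]$. Its load in round $t$ is $X_{jt}=\sum_{i\in\text{tier }j}r_{it}/U$.
>
> *Monitor $j$, for $j=1,\dots,J-1$.*
>
> 1. In round 1, draw $\xi_j\sim\mathrm{Lap}(2/\epsilon)$. Let $b_j$ be the least element of $\mathcal B$ that is at least $X_{j1}+\xi_j+7M$, or $k/2$ if there is none.
> 2. Feed $X_{j1},X_{j2},\dots$ to one threshold test with parameter $\epsilon/2$ and threshold $b_j-2M$.
> 3. In round $t$, output the *ceiling* $b_{jt}=b_j$ if the test has not fired in rounds $1,\dots,t$. Otherwise output $b_{jt}=k/2$.
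>
> *Allocation in round $t$.*
>
> 4. Find the least $j$ with $b_{jt}>k/4$ and set the *cutoff* $\theta_t=a_jk/(2b_{jt})$. If there is no such $j$, set $\theta_t=1$.
> 5. Admit the clients with $x_i\le\theta_t$. In increasing order of position, give each her request, or all remaining shares if fewer are left.

The cutoff set by monitor $j$ lies in $[a_j,a_{j+1})$. A ceiling of $k/4$ lets in all of tier $j+1$, and a ceiling of $k/2$ lets in none of it.

**Theorem 5 (Main Theorem).** *Monitored Priority is feasible, universally truthful and $(\epsilon,\delta)$-JDP, with no assumption on the demands. If demands are stationary and requests are truthful, then with probability at least $1-\delta/n$, at least $\min(\mathrm{OPT}_t,V-\Delta)$ shares are used in every round $t$, where*
$$\Delta=41UM=O\Big(\sqrt{UV\ell}+\frac{U\ell}{\epsilon}\Big).$$
*In particular, a supply of $O\big(U\ell\,(\rho^{-2}+(\rho\epsilon)^{-1})\big)$ suffices to earn $(1-\rho)\mathrm{OPT}_t$ in every round.*

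The delicate claim is privacy. Running out of shares in step 5 would reveal a sum of requests, so this must be unlikely even against an adversary who gradually learns about the positions. We show that the adversary's knowledge of the positions within the currently admitted set is summarized by the outputs of just two monitors.

## 6 Optimality

**Theorem 6.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0\le k\le n/2$ and $\delta\le\min(1/n,\epsilon^2)$. Consider any feasible $(\epsilon,\delta)$-JDP mechanism. It need not be truthful, and it may see all rounds in advance.*

*(a) For some stationary demands, its average loss is at least*
$$c_0\min\left\{V,\ \frac{U\ln(1/\delta)}\epsilon+\sqrt{UV\ln\Big(1+\frac{UT}{\epsilon^2V}\Big)}\right\}.$$

*(b) For some fixed demands, its average loss is at least $c_0\min\{V,\ U\sqrt T/\epsilon\}$.*

**Corollary 7.** *Under the hypotheses of Theorem 6:*

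1. *For $T=1$, the loss of Clock with $K=n$ is optimal up to a constant.*
2. *For every $T$, the better of our two mechanisms is optimal for stationary demands up to a factor $O(\ell^{3/2})$. Repeated Clock is optimal for arbitrary demands up to the same factor.*
3. *Suppose also that $T^{-\gamma}\le\delta\le1/T$ for a constant $\gamma$, and that demands are stationary. If $T\ge k^2$, the optimal average loss is*
$$\Theta\Big(\min\Big\{V,\ \sqrt{UV\ln T}+\frac{U\ln T}{\epsilon}\Big\}\Big).$$
*For $T^{-1/5}\le\rho<c_0$, the supply necessary and sufficient for average loss $\rho V$ is*
$$\Theta\Big(U\ln T\,\Big(\frac1{\rho^2}+\frac1{\rho\epsilon}\Big)\Big).$$
*Monitored Priority attains both bounds.*

Thus exact truthfulness costs only a constant factor in the regimes of parts 1 and 3. Theorem 6 also shows that once $T\ge e^{2k}$, every feasible private mechanism loses a constant fraction of the supply on some stationary instance.

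**Remark (Scope).** A logarithmic gap remains for intermediate horizons, and we have not optimized constants. Truthfulness uses the assumption of [DKNR19] that each client sees only her own history, whereas privacy allows all the others to collude. Monitored Priority treats clients symmetrically in advance, but in an oversubscribed market it excludes the same clients in every round.

## A Privacy Tools

Call two distributions *$\epsilon$-close* if their probabilities for every event are within a factor $e^\epsilon$.

**Lemma 1** ([DR14, Thms. 3.6, 3.23, 3.16 and 3.20]).

1. *If $|q-q'|\le1$, then $q+\mathrm{Lap}(1/\epsilon)$ and $q'+\mathrm{Lap}(1/\epsilon)$ are $\epsilon$-close.*
2. *If $|q_s-q_s'|\le1$ for all $s$, the firing times of a threshold test with parameter $\epsilon$ on the two sequences are $\epsilon$-close.*
3. *An adaptive composition of $T$ algorithms that are each $\epsilon_0$-differentially private is $T\epsilon_0$-differentially private. For every $\delta'>0$, it is also $\big(\epsilon_0\sqrt{2T\ln(1/\delta')}+T\epsilon_0(e^{\epsilon_0}-1),\ \delta'\big)$-differentially private.*

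We call the noise in a run *tame* if every Laplace variable has absolute value at most $3\ell$ times its scale. Each of our algorithms draws at most $e^{2\ell}$ such variables, so the noise is tame with probability at least $1-e^{-\ell}$. With tame noise, a test with parameter $\epsilon$ that is still running at step $s$ satisfies
$$\text{no firing at }s\ \Rightarrow\ q_s<\tau+18\ell/\epsilon,\qquad \text{firing at }s\ \Rightarrow\ q_s\ge\tau-18\ell/\epsilon. \tag{1}$$

The *unclipped* version of an algorithm omits the clause "or all remaining shares if fewer are left". We prove privacy for unclipped versions and then transfer it.

**Lemma 2.** *Let $\mathcal A^\circ$ be $(\epsilon,\delta')$-JDP. Suppose that, for every behavior of the clients allowed in Definition 2, the runs of $\mathcal A$ and $\mathcal A^\circ$ can be coupled to agree with probability at least $1-\beta$. Then $\mathcal A$ is $(\epsilon,\delta'+4\beta)$-JDP.*

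*Proof.* Passing between the mechanisms changes each probability in Definition 2 by at most $\beta$. This adds at most $(1+e^\epsilon)\beta\le4\beta$ to $\delta'$. ∎

## B Proofs from Section 3

**Proof of Theorem 1.** Fix all coins and demands, and the strategies of everyone except $i$. We show by induction on $t$ that the histories of the clients preceding $i$ do not depend on $i$'s strategy. Their requests in round $t$ are functions of their demands and their own earlier histories. Their allocations are functions of their own requests and the requests of their predecessors, all of whom precede $i$. This completes the induction.

Hence every cap $\kappa_{it}$ is independent of $i$'s strategy. Her payoff in round $t$ is $\min(r_{it},\kappa_{it},u_{it})\le\min(\kappa_{it},u_{it})$, with equality when $r_{it}=u_{it}$. ∎

## C Proofs from Section 4

**Proof of Theorem 2.** Feasibility holds by construction.

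*Privacy.* Each client contributes a number in $[0,1]$ to each query. By Lemma 1, changing one valuation leaves the distribution of the stopping slot $\epsilon$-close. In the unclipped rule, each allocation is a function of the stopping slot and the recipient's own valuation. So the unclipped rule is $(\epsilon,0)$-JDP.

Suppose the noise is tame and the test does not fire at some slot. By (1), the earlier slots claimed fewer than $V-U$ shares, so this slot is served in full. The two rules therefore agree with probability at least $1-e^{-\ell}\ge1-\delta/(16n)$, and Lemma 2 applies.

*Accuracy.* Assume tame noise. Call a pair $(i,s)$ a *unit*, with rounded value $\lfloor Km_i(s)\rfloor/K$. The optimum $\overline{\mathrm{OPT}}$ for rounded values is at least $\mathrm{OPT}-V/K$. The slots list the units of positive rounded value in nonincreasing order of that value. Since marginals are nonincreasing, the units served to client $i$ are $(i,1),\dots,(i,s_i)$.

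If the test never fires, all listed units are served and the welfare is at least $\overline{\mathrm{OPT}}$. If it fires, (1) shows that the units served form a prefix of the list of length at least $U(k-1-36\ell/\epsilon)=V-\Delta$. Such a prefix has rounded value at least $(1-\Delta/V)\overline{\mathrm{OPT}}$. This proves the bound for $\Delta\le V$, and otherwise the bound is trivial. The last claim uses $\mathrm{OPT}\le V$ and $V/n<U$. ∎

**Proof of Theorem 3.** Client $i$'s first slot is $(K,i)$. Nothing up to and including the test at that slot depends on her valuation. If the test has fired by then, she receives nothing whatever she reports. Otherwise let $R$ be the number of shares left. No report gives her a payoff above $\min(R,u_i)$. The truthful report has $d_{Ki}=u_i$ and attains this payoff. ∎

## D Proofs from Section 5

**Proof of Theorem 4.** With $K=1$, client $i$ has one slot per round, of size $r_{it}$. Her cap is zero if the test has fired by that slot, and is the remaining supply otherwise. It depends only on clients $1,\dots,i-1$, so Theorem 1 gives truthfulness. Feasibility holds by construction.

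For privacy, consider the unclipped mechanism and fix the coins of the adversary and of client $i$. The stopping slots of earlier rounds determine the current requests in both scenarios of Definition 2, and these requests differ only for $i$. The sequence of stopping slots is thus an adaptive composition of $T$ steps that are each $\epsilon_0$-differentially private.

If $\epsilon_0=\epsilon/T$, the sequence is $\epsilon$-differentially private. Otherwise, Lemma 1 with $\delta'=\delta/2$ gives a privacy parameter of at most $\epsilon/2+2T\epsilon_0^2\le\epsilon$. The stopping slots determine the adversary's view, so the unclipped mechanism is $(\epsilon,\delta/2)$-JDP.

With probability at least $1-1/\Gamma$, all noise is tame. As in Theorem 2, no clipping then occurs, and each round either fills all requests or lends at least $V-\Delta$ shares. This gives the accuracy claim, and Lemma 2 gives privacy. ∎

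We prove Theorem 5 in four lemmas. Write $w_{it}=r_{it}/U\in[0,1]$. If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY\le k$, Bernstein's inequality gives
$$\max\big\{\Pr[Y\ge\mathbb EY+M],\ \Pr[Y\le\mathbb EY-M]\big\}\le e^{-M^2/(2k+M)}\le\Gamma^{-4}. \tag{2}$$
The last step uses $M^2\ge16k\ell$ and $M\ge8\ell$.

**Lemma 3 (Priority).** *Monitored Priority is a priority mechanism.*

*Proof.* Order the clients by position, breaking ties by index. Clients with $x_i\le a_1$ are always admitted. Consider a client in tier $j\ge2$. If one of the monitors $1,\dots,j-1$ outputs a ceiling above $k/4$, then these monitors determine $\theta_t$. Otherwise $\theta_t\ge a_j$ and she is admitted.

So her admission depends only on monitors $1,\dots,j-1$, which read only her predecessors. The same is true of her predecessors' admissions, and hence the supply left at her turn also depends only on her predecessors. Her cap is that supply if she is admitted, and zero otherwise. ∎

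**Lemma 4 (Unclipped privacy).** *The unclipped version of Monitored Priority is $(\epsilon,0)$-JDP.*

*Proof.* Fix the positions and the coins of the adversary and of client $i$. If no monitor reads $i$, she has no effect on the others. Otherwise let $j$ be her tier, and also fix the noise of every monitor except $j$.

By induction on $t$, the outputs of monitor $j$ before round $t$ determine all requests in round $t$. For clients other than $i$, these requests are the same in both scenarios. Likewise, the adversary's view is the same function of monitor $j$'s outputs in both scenarios. It therefore suffices to compare the distributions of $b_j$ and the firing time.

The two values of $X_{j1}$ differ by at most 1, so the distributions of $b_j$ are $\epsilon/2$-close. Now fix $b_j$. In each scenario, let $q_t$ be the load of tier $j$ in round $t$ if the test has not fired earlier. These two sequences are deterministic and differ by at most 1 in each entry. By Lemma 1, the firing times are $\epsilon/2$-close. The two views are thus $\epsilon$-close, and averaging over what we fixed preserves this. ∎

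**Lemma 5 (No overflow).** *For any adaptive behavior of the clients, the unclipped mechanism lends more than $V$ shares in some round with probability at most $3\delta/16$.*

*Proof.* Fix the clients' demands and coins, so that requests are functions of earlier allocations. Fix also the Laplace noise, and assume it is tame. Only the positions remain random.

*Scripted runs.* A *script* is a triple $(j,b,\pi)$. Here $1\le j\le J-1$, $b\in\mathcal B\setminus\{k/2\}$, and $\pi$ is a possible output sequence of monitor $j+1$ (empty if $j=J-1$). The *scripted run* is the unclipped mechanism with three changes:

- monitors $1,\dots,j-1$ always output $k/4$;
- monitor $j$ always outputs $b$;
- monitor $j+1$ outputs $\pi$.

Let $\theta=a_jk/(2b)\in(a_j,a_{j+1}]$ and $P=\{i:x_i\le\theta\}$. Say that the script *fails at $t$* if, in the scripted run,
$$\sum_{i\in P}w_{it}>k\qquad\text{and}\qquad X_{jt}<b-M .$$

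Every cutoff in the scripted run is at least $\theta$. The unscripted monitors read only clients whose positions exceed $a_{j+1}\ge\theta$. By induction on rounds, all requests in the scripted run are therefore determined by the numbers $\max(x_i,\theta)$.

Condition on these numbers. Then $P$ and all $w_{it}$ are fixed, while the positions in $P$ are independent and uniform on $(0,\theta]$. Each member of $P$ lies in tier $j$ with probability $(a_j/2)/\theta=b/k$. If $\sum_{i\in P}w_{it}>k$, the conditional mean of $X_{jt}$ exceeds $b$. Scaling the weights down until the mean equals $b$ and applying (2), we find that the script fails at $t$ with probability at most $\Gamma^{-4}$.

We have $|\mathcal B|\le k/4+2\le3n$. A sequence $\pi$ is specified by an initial ceiling and a firing time, so there are at most $3n(T+1)\le\Gamma$ of them. There are at most $3nT\le\Gamma$ pairs $(b,t)$, and at most $\Gamma$ values of $j$. So the probability that some script fails in some round is at most $1/\Gamma$.

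*The actual run.* Suppose that no position is at most $a_1$, and that the unclipped mechanism overflows in round $t$. Then $\theta_t>a_1$, so $\theta_t\in(a_j,a_{j+1}]$ for some $1\le j\le J-1$. By step 4, monitors $1,\dots,j-1$ output $k/4$ in round $t$. Also, monitor $j$ outputs some $b<k/2$ with $\theta_t=a_jk/(2b)$. The case $\theta_t=a_{j+1}$ corresponds to $b=k/4$.

A ceiling changes only by moving permanently to $k/2$. These $j$ monitors therefore had the same outputs in all earlier rounds. Let $\pi$ be the actual output sequence of monitor $j+1$. By induction on rounds, the actual run agrees with the scripted run of $(j,b,\pi)$ through round $t$.

Overflow means that $\sum_{i\in P}w_{it}>k$. The test of monitor $j$ has not fired, so (1) gives $X_{jt}<b-2M+36\ell/\epsilon\le b-M$. Hence this script fails at $t$.

Finally, the noise is not tame with probability at most $1/\Gamma$, and some position is at most $a_1\le1/\Gamma$ with probability at most $n/\Gamma$. The total is $(n+2)/\Gamma\le3\delta/16$. ∎

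**Lemma 6 (Accuracy).** *With stationary demands and truthful requests, with probability at least $1-2/\Gamma$, at least $\min(\mathrm{OPT}_t,V-41UM)$ shares are used in every round.*

*Proof.* Let $\mu=\sum_i\mathbb E[w_{it}]$, which does not depend on $t$. We may assume $\mu>0$ and $k>41M$. Over the positions and demands, $X_{jt}$ is a sum of independent $[0,1]$-valued variables with mean $\mu_j=\mu a_j/2$. Put
$$\theta^*=\min\{1,(k-40M)/\mu\},\qquad Y_t=\sum_{i:\,x_i\le\theta^*}w_{it}.$$
By (2) and a union bound, with probability at least $1-2/\Gamma$ all of the following hold:

- the noise is tame;
- $|X_{jt}-\mu_j|\le M$ for all $t$ and all $j$ with $\mu_j\le k/2$;
- $Y_t\ge\mu\theta^*-M$ for all $t$.

On this event we claim that, for all $j$ and $t$,
$$b_{jt}\le\max\{k/4,\ \mu_j+10M\}. \tag{3}$$
This is trivial if $\mu_j>k/2$. Otherwise $X_{j1}+\xi_j+7M$ lies in $[\mu_j+5M,\mu_j+9M]$. The gaps of $\mathcal B$ are at most $1\le M$, so $b_j$ satisfies (3). If $b_j=k/2$, firing changes nothing. If $b_j<k/2$, then $b_j\ge\mu_j+5M$, so $X_{jt}\le b_j-4M$ for all $t$. By (1), firing requires $X_{jt}\ge b_j-3M$, so the test never fires. This proves (3).

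Suppose $\theta_t<1$, and let $j$ be the monitor that sets it. Then $b_{jt}>k/4$, and (3) gives
$$\mu\theta_t=\frac{k\mu_j}{b_{jt}}\ge k\Big(1-\frac{10M}{b_{jt}}\Big)\ge k-40M .$$
So $\theta_t\ge\theta^*$ in every round.

The number of shares used is the smaller of $V$ and the total admitted demand. If $\theta^*=1$, this is $\mathrm{OPT}_t$. Otherwise the admitted demand is at least $UY_t\ge V-41UM$. ∎

**Proof of Theorem 5.** Step 5 ensures feasibility. Lemma 3 and Theorem 1 give truthfulness. With the same coins, the mechanism agrees with its unclipped version unless the latter overflows, so Lemmas 2, 4 and 5 give $(\epsilon,\delta)$-JDP. Lemma 6 gives accuracy, since $2/\Gamma\le\delta/n$. For the last claim, $\min(\mathrm{OPT}_t,V-\Delta)\ge(1-\rho)\mathrm{OPT}_t$ whenever $\Delta\le\rho V$. ∎

## E Proofs from Section 6

All clients in this section are truthful. Let $g_{it}=(u_{it}-s_{it})_+/U\in[0,1]$ be client $i$'s unmet demand, and let $G_t=\sum_ig_{it}$. By the definition of loss and feasibility,
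$$\mathrm{loss}_t/U=G_t-\Big(\sum_iu_{it}/U-k\Big)_+\ \ge\ 0. \tag{4}$$
We take $C_0$ sufficiently large. Note that $\delta\le1/n\le1/(2C_0)$.

**Lemma 7.** *For some demands that are constant over time, the average loss is $\Omega(\min\{V,\ U\ln(1/\delta)/\epsilon\})$.*

*Proof.* Let
$$d=\big\lfloor\min\{k/10^4,\ \ln(1/\delta)/(4\epsilon)\}\big\rfloor\ge4,\qquad N=\lfloor k\rfloor+d\le n .$$
In the *full instance*, clients $1,\dots,N$ always demand $U$ and the rest demand nothing. Write $\bar g_i=\frac1T\sum_tg_{it}$. For a $d$-element set $R\subseteq[N]$, let $F_R$ be the event $\sum_{i\in[N]\setminus R}\bar g_i\le d/4$.

Fix any outcome of the full instance. By (4), $\sum_i\bar g_i\ge N-k\ge3d/4$. Choose numbers $0\le h_i\le\bar g_i$ with sum exactly $3d/4$. Call $i$ *heavy* if $h_i\ge1/4$, so that at most $3d$ clients are heavy. The event $F_R$ implies $\sum_{i\in R}h_i\ge d/2$. Since $h_i\le1$, this forces $R$ to contain at least $d/3$ heavy clients. For uniformly random $R$, that has probability at most
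$$2^d(3d/N)^{d/3}=(24d/N)^{d/3}\le e^{-2d}.$$
Averaging over outcomes, some fixed $R$ has $\Pr[F_R]\le e^{-2d}$ in the full instance.

Now change the demands of the clients in $R$ to zero, one at a time. The event $F_R$ depends only on allocations outside $R$, so Definition 2 applies at each step. In the resulting instance,
$$\Pr[F_R]\le e^{d\epsilon}e^{-2d}+\delta e^{d\epsilon}/\epsilon\le e^{-d}+\delta^{1/4}\le1/2 .$$
Here we used $e^{d\epsilon}\le\delta^{-1/4}$ and $\epsilon\ge\sqrt\delta$. Total demand is now at most $V$, so by (4) the average loss is at least $Ud/8$. ∎

The remaining bounds use the following form of the fingerprinting argument.

**Lemma 8.** *Fix the demands of all clients except $j$, and let $j$'s demands be random. Let $y_1,\dots,y_T\in[-1,1]$ be independent mean-zero variables determined by her demands. Let $f_t$ be functions of the other clients' allocations with $|f_t|\le B_t$. Then*
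$$\mathbb E\sum_ty_tf_t\le2\epsilon\Big(\sum_tB_t^2\Big)^{1/2}+2\delta\sum_tB_t .$$

*Proof.* Let $A=\sum_ty_tf_t$ and $B=\sum_tB_t$. Define $A'$ with the same $y_t$, but with the $f_t$ evaluated on a run in which $j$'s demands are drawn again independently. Then $\mathbb EA'=0$ and $\mathbb E|A'|\le(\sum_tB_t^2)^{1/2}$.

Condition on both demand sequences, integrate Definition 2 over level sets, and then average. For the positive and negative parts this gives
$$\mathbb EA_+\le e^\epsilon\,\mathbb EA'_++\delta B,\qquad \mathbb EA_-\ge e^{-\epsilon}\,\mathbb EA'_--\delta B .$$
Since $\mathbb EA'_+=\mathbb EA'_-=\frac12\mathbb E|A'|$, we get $\mathbb EA\le\sinh(\epsilon)\,\mathbb E|A'|+2\delta B$. Finally, $\sinh\epsilon\le2\epsilon$. ∎

**The hard instances.** Let $N\le k$ be a positive even integer, and let $\sqrt N\le L\le N/4$. Client $j\le N$ demands $Uz_{jt}$, where $z_{jt}\in\{0,1\}$. Another $\lceil k-N/2\rceil$ clients have constant demands that sum to $V-NU/2$. This uses at most $2k\le n$ clients, and the rest demand nothing. With $Z_t=\sum_jz_{jt}$, (4) becomes
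$$\mathrm{loss}_t/U=G_t-(Z_t-N/2)_+\ge0 .$$

Fix a distribution of the bits under which rounds are independent. Let $\mathbb E_{t,p}$ denote expectation when the bits of round $t$ alone are replaced by independent Bernoulli$(p)$ bits. Put $\psi(x)=\min(x,L)$ and $\bar p=\frac12+\frac LN\le\frac34$, and define
$$I_{jt}(p)=\mathbb E_{t,p}[\psi(G_t-g_{jt})\mid z_{jt}=1]-\mathbb E_{t,p}[\psi(G_t-g_{jt})\mid z_{jt}=0],$$
$$\mathcal I=\frac1T\sum_{t}\sum_{j\le N}\int_{1/2}^{\bar p}\frac{I_{jt}(p)}p\,dp .$$

The quantity $I_{jt}$ measures the effect of $j$'s demand on the unmet demand of the others. At bias $\bar p$, feasibility forces about $L$ units of unmet demand. The next lemma says that if these effects are small, a constant fraction of that unmet demand persists at bias $1/2$, where it is wasteful.

**Lemma 9.** *If $\mathcal I\le L/8$, then $\frac1T\sum_t\mathbb E_{t,1/2}[\mathrm{loss}_t]\ge UL/16$.*

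*Proof.* Let $H_t(p)=\mathbb E_{t,p}[\psi(G_t)]$. Differentiating the product measure (the Margulis–Russo formula) gives
$$H_t'(p)=\sum_{j\le N}\Big(\mathbb E_{t,p}[\psi(G_t)\mid z_{jt}=1]-\mathbb E_{t,p}[\psi(G_t)\mid z_{jt}=0]\Big).$$
Let $D_j=\psi(G_t)-\psi(G_t-g_{jt})$, which vanishes when $z_{jt}=0$. Since $\psi$ is concave and $\psi(0)=0$, we have $D_j\le\psi(G_t)g_{jt}/G_t$ whenever $G_t>0$. Hence $\sum_jD_j\le\psi(G_t)$, and
$$H_t'(p)=\sum_jI_{jt}(p)+\frac1p\sum_j\mathbb E_{t,p}[D_j]\le\sum_jI_{jt}(p)+\frac{H_t(p)}p .$$
Equivalently, $(H_t(p)/p)'\le\sum_jI_{jt}(p)/p$. Let $H=\frac1T\sum_tH_t$. Integrating gives
$$2H(1/2)\ge H(\bar p)/\bar p-\mathcal I\ge H(\bar p)-L/8 .$$

At any bias, $Z_t$ has standard deviation at most $\sqrt N/2$. So the positive and negative parts of $Z_t-\mathbb EZ_t$ each have mean at most $\sqrt N/4\le L/4$. At bias $\bar p$ we have $\mathbb EZ_t=N/2+L$, and thus
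$$\psi(G_t)\ge\min(L,Z_t-N/2)=L-(\mathbb EZ_t-Z_t)_+ .$$
This gives $H(\bar p)\ge3L/4$, and so $H(1/2)\ge5L/16$. At bias $1/2$, the average of $\mathrm{loss}_t/U$ is at least $H(1/2)-L/4\ge L/16$. ∎

**Proof of Theorem 6(a).** Let $x=T/(\epsilon^2k)$. In view of Lemma 7, it suffices to find stationary demands with average loss
$$\Omega\big(U\min\{k,\sqrt{k\ln(1+x)}\}\big). \tag{5}$$
Let $N$ be the largest even integer that is at most $\min\{k,e^{-16}T/\epsilon^2\}$. If $N<128^2$, then $k\ln(1+x)\le T/\epsilon^2=O(1)$, and Lemma 7 already gives (5). Otherwise set
$$\lambda=\min\Big\{\frac{\sqrt N}{128},\ \frac14\sqrt{\ln\frac{T}{\epsilon^2N}}\Big\}\ge1,\qquad L=\lambda\sqrt N .$$

Take all bits to be independent and uniform, so the demands are stationary. Write $\sigma_{jt}=2z_{jt}-1$. For $p\in[1/2,\bar p]$, a change of measure gives
$$I_{jt}(p)=2\,\mathbb E\big[\sigma_{jt}\Lambda_{jt}\,\psi(G_t-g_{jt})\big],\qquad \Lambda_{jt}=\prod_{i\le N,\ i\ne j}\big(1+(2p-1)\sigma_{it}\big).$$
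Here $\Lambda_{jt}\ge0$, $\mathbb E\Lambda_{jt}=1$, and $\mathbb E\Lambda_{jt}^2\le(1+4L^2/N^2)^N\le e^{4\lambda^2}$.

Condition on the bits of all clients other than $j$. Then $\Lambda_{jt}$ is fixed, and $G_t-g_{jt}$ is a function of the other clients' allocations. Apply Lemma 8 with $y_t=\sigma_{jt}$ and $B_t=L\Lambda_{jt}$. Removing the conditioning and using Jensen's inequality,
$$\frac1T\sum_tI_{jt}(p)\le4L\eta,\qquad \eta=\frac{\epsilon e^{2\lambda^2}}{\sqrt T}+\delta .$$
Thus $\mathcal I\le N\cdot\frac LN\cdot2\cdot4L\eta=8L^2\eta$. Our choice of $\lambda$ gives $\epsilon\sqrt{N/T}\le e^{-8\lambda^2}$ and $L\le N/128$, so
$$L\eta\le\lambda e^{-6\lambda^2}+N\delta/128\le1/64 .$$
Hence $\mathcal I\le L/8$, and Lemma 9 gives average loss at least $UL/16$.

If $x\le e^{16}$, then $L\ge\sqrt N=\Omega(\sqrt{kx})$. If $x>e^{16}$, then $k/2\le N\le k$, and $L=\Omega(\min\{k,\sqrt{k\ln x}\})$. Both cases give (5). ∎

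**Proof of Theorem 6(b).** It suffices to give a distribution over demands, since some fixed demands are then at least as bad. If $\sqrt T/\epsilon\le512\sqrt k$, the claim follows from (5). Otherwise let $N$ be the largest even integer that is at most $k$, and let $L=\min\{N,\sqrt T/\epsilon\}/512\ge\sqrt N$.

Draw biases $p_1,\dots,p_T$ independently. Each equals $1/2$ with probability $1/2$, and is otherwise uniform on $(1/2,\bar p]$. Given the biases, the bits $z_{jt}$ are independent Bernoulli$(p_t)$. Then $\mathbb E_{t,p}$ is expectation conditional on $p_t=p$, and
$$I_{jt}(p)=\frac{\mathbb E_{t,p}[(z_{jt}-p)\,\psi(G_t-g_{jt})]}{p(1-p)} .$$
Consequently
$$\int_{1/2}^{\bar p}\frac{I_{jt}(p)}p\,dp=\frac{2L}N\,\mathbb E[(z_{jt}-p_t)f_t],\qquad f_t=\frac{\mathbf 1\{p_t>1/2\}\,\psi(G_t-g_{jt})}{p_t^2(1-p_t)}\in[0,8L].$$
Condition on the biases and the other clients' bits, and apply Lemma 8 with $y_t=z_{jt}-p_t$. Summing over $j$,
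$$\mathcal I\le32L^2\big(\epsilon/\sqrt T+\delta\big)\le L/8 .$$
Each round has bias $1/2$ with probability $1/2$, and losses are nonnegative. By Lemma 9, the average loss is at least $UL/32$. ∎

**Proof of Corollary 7.** The loss never exceeds $V$. The failure events in Theorems 2, 4 and 5 add at most $V\delta/n\le U$ to its expectation.

For part 1, $\delta\le1/n$ gives $\log(n/\delta)=O(\log(1/\delta))$, so Theorem 2 matches Theorem 6(a).

For part 2, we use $\ln(1+x)\ge\frac12\min(1,x)$. The bound of Theorem 6(a) is then
$$\Omega\Big(U\min\big\{k,\ 1/\epsilon+\min(\sqrt k,\sqrt T/\epsilon)\big\}\Big).$$
Compare it with Theorem 5 if $\sqrt k\le\sqrt T/\epsilon$, and with Theorem 4 otherwise. For arbitrary demands, compare Theorem 4 with Theorem 6(b).

For part 3, we have $n\le1/\delta\le T^\gamma$, so both $\ell$ and $\ln(1/\delta)$ are $\Theta(\ln T)$. Theorem 5 gives both upper bounds. If $k\le\sqrt T$, then $\ln(1+T/(\epsilon^2k))\ge\frac12\ln T$, and Theorem 6(a) gives the matching lower bound on the loss.

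Now suppose the average loss is at most $\rho V$ with $\rho<c_0$. The minimum in Theorem 6(a) must then be its second term, so $k=\Omega(\ln T/(\rho\epsilon))$. If $k\le\sqrt T$, that term also gives $k=\Omega(\ln T/\rho^2)$. If $k>\sqrt T$, the same bound follows from $\rho\ge T^{-1/5}$. ∎
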